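# A CONVERSE TO PIZZETTI'S FORMULA FOR SMALL BALL PROBABILITIES, WITH THE EXACT DIMENSION OF THE EXCEPTIONAL SET

Claude

*Autonomous unpublished manuscript*

The regularity index of a measure is defined from the masses of concentric balls and is commonly read as a degree of smoothness of the density. We determine how far this reading is justified. Let $\mu$ be any probability measure on $\mathbb R^d$, and consider the points where the ratio of ball measures is an even polynomial in the radius $\delta$ up to $O(\delta^\alpha)$. For $0<\beta<\alpha$, we prove that the coefficients are given by Pizzetti's formula for one of countably many $C^\beta$ functions, outside a set of Hausdorff dimension at most $d-(\alpha-\beta)/\Lambda$. Here $\Lambda$ is the median of $\alpha/2$, $1+\alpha-\beta$ and $\alpha$ if $d\ge2$, and the smaller of the last two if $d=1$. The bound is attained when $\beta>\alpha/(1+\alpha)$, and there are no exceptional points otherwise. Unless $\alpha$ is an odd integer, one can take $\beta=\alpha$ outside a Lebesgue null set. Finally, the points having a regularity index other than 2, with a relative remainder smaller than every power of $1/|\ln\delta|$, form a set of packing dimension at most $d-1$.

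*Keywords:* regularity index, Lebesgue point, small ball probability, Pizzetti's formula, Hausdorff dimension

*Classification:* 62G05, 28A15, 28A78, 26B35

## 1. INTRODUCTION

This paper is concerned with the information that small ball probabilities carry about a density. Berlinet and Levallois [3] and Beirlant et al. [2] replaced the usual smoothness assumptions of density estimation by a rate of convergence for the ratio of ball measures at a Lebesgue point. The exponent of this rate is the regularity index. Berlinet and Servien showed that it decides the limit law of the nearest neighbour estimator [4], and they estimated it without assuming absolute continuity [5]. In [5] a larger index is interpreted as a smoother derivative of the measure.

At a single point this can only refer to symmetric smoothness, since adding to the density a function which is odd about $x$ changes the mass of no ball centered at $x$. We show that such cancellations cannot hide roughness at too many points. For an arbitrary measure, a rate $O(\delta^\alpha)$ on an arbitrary set forces the density to agree there with countably many $C^\beta$ functions, $\beta<\alpha$, apart from an exceptional set whose largest possible Hausdorff dimension we compute exactly. If a Lebesgue null set may be discarded and $\alpha$ is not an odd integer, no smoothness is lost. As a consequence, a hypothesis which contains no directional information is enough, outside these sets, to estimate partial derivatives at the classical rates. Under a logarithmic condition on the remainder, we also bound the dimension of the set where the index differs from 2.

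Section 2 fixes the notation and recalls earlier work. The results are stated in Section 3 and the upper bounds are proved in Section 4. Section 5 contains the examples which establish sharpness.

## 2. NOTATION AND FORMER RESULTS

Throughout, $\mu$ is a probability measure on $\mathbb R^d$, $\lambda$ is Lebesgue measure, $B_\delta(x)$ is the open Euclidean ball and $V_d=\lambda(B_1(0))$. Put
$$\varphi_\delta(x)=\frac{\mu(B_\delta(x))}{\lambda(B_\delta(x))},\qquad \ell(x)=\lim_{\delta\downarrow0}\varphi_\delta(x)$$
when the limit exists and is finite. The point $x$ is $\rho$-regular [3] if $|\varphi_\delta(x)-\ell(x)|\le\rho(\delta)$, where $\rho(\delta)\to0$. It has regularity index $\alpha_x>0$ [2] if
$$\varphi_\delta(x)=\ell(x)+C_x\delta^{\alpha_x}+o(\delta^{\alpha_x}),\qquad C_x\neq0. \tag{1}$$

For $\alpha>0$, let $R_\alpha$ be the set of points $x$ at which
$$\varphi_\delta(x)=\sum_{0\le 2j<\alpha}c_j(x)\,\delta^{2j}+O(\delta^\alpha)\quad\text{as }\delta\downarrow0 \tag{2}$$
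for some numbers $c_0(x)=\ell(x),c_1(x),\dots$ No uniformity in $x$ is required. This set contains the $\rho$-regular points with $\rho(\delta)=O(\delta^\alpha)$, and in particular all points with $\alpha_x\ge\alpha$.

We write $C^\beta$ for the class of functions on $\mathbb R^d$ with $\lfloor\beta\rfloor$ continuous derivatives, those of highest order being locally Hölder with exponent $\beta-\lfloor\beta\rfloor$ when $\beta$ is not an integer. If $\mu$ has a density $f\in C^\alpha$, Pizzetti's formula (see Zalcman [17]) says that (2) holds everywhere with
$$c_j(x)=\gamma_j\,\Delta^jf(x),\qquad \gamma_0=1,\quad \gamma_j=\frac1{2^j\,j!\,(d+2)(d+4)\cdots(d+2j)}. \tag{3}$$
For a general $\mu$ and $\beta\le\alpha$, we say that $f\in C^\beta$ *represents* $\mu$ at $x\in R_\alpha$ if (3) holds for all $j$ with $2j\le\beta$ and $2j<\alpha$. In particular $\ell(x)=f(x)$.

The classical converses are of two kinds. Some use ball averages throughout an open set, as in the Blaschke–Privalov theorem or the characterization of Sobolev spaces by Alabern et al. [1]. Others allow an arbitrary set of centers and conclude almost everywhere. On the line these go back to Marcinkiewicz and Zygmund [11] and Stein and Zygmund [14]. Their versions in several variables (Calderón and Zygmund [6], Stein [13, Chapter VIII]) control the absolute value of a remainder or of a difference, so they allow no cancellation over spheres. Condition (2) allows such cancellation. For a related problem, the size of the set of radii along which a harmonic function has extremal growth, see Eikrem and Malinnikova [7].

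We shall use the next two theorems. The first is due to Nadirashvili and is a special case of Logunov and Malinnikova [10, Theorem 2.1]. For a cube $q$, we denote by $kq$ the concentric cube dilated $k$ times.

**Theorem 2.1.** There are $C\ge1$ and $\nu\in(0,1)$, depending only on $d$, with the following property. If $q\subset\mathbb R^{d+1}$ is a cube, $U$ is harmonic in $3q$ and $|U|\le1$ on half of the volume of $q$, then $\sup_q|U|\le C(\sup_{3q}|U|)^{1-\nu}$.

**Theorem 2.2.** (Wongkew [15]) The points of a ball of radius $R$ in $\mathbb R^d$ lying within distance $t\le R$ of the zeros of a non-zero real polynomial of degree at most $n$ fill a volume at most $C_d\sum_{j=1}^d(nt)^jR^{d-j}$.

We also use the Lusin property of Sobolev functions [6]: a function of $W^{k,2}_{\rm loc}$ agrees, together with its derivatives of order at most $k$, with a $C^k$ function outside a set of arbitrarily small measure. Hausdorff and packing dimensions are denoted by $\dim_H$ and $\dim_P$ (see Falconer [8]).

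## 3. THE CONVERSE THEOREMS AND THEIR CONSEQUENCES

**Theorem 3.1. (Almost everywhere converse)** Let $\alpha>0$ not be an odd integer. For every $\mu$ there are functions $f_1,f_2,\dots\in C^\alpha$ such that, at $\lambda$-almost every $x\in R_\alpha$, one of them represents $\mu$. When $\alpha=2$, this function can be chosen so that in addition $C_x=\Delta f_i(x)/(2d+4)$, for almost every $x$ with $\alpha_x=2$.

The main result describes what happens inside null sets, where the singular part of $\mu$ lives. For $0<\beta<\alpha$, set
$$D(\alpha,\beta)=\begin{cases} d-1+\dfrac\beta\alpha&\text{if }\beta\le1,\\[2mm] d-1+\dfrac1{1+\alpha-\beta}&\text{if }\beta>1\text{ and either }d=1\text{ or }\beta\le1+\alpha/2,\\[2mm] d-2+\dfrac{2\beta}\alpha&\text{if }d\ge2\text{ and }\beta>1+\alpha/2.\end{cases}$$
This is the number $d-(\alpha-\beta)/\Lambda$ of the abstract. It is continuous in $\beta$. For $d\ge2$ and $\beta>1$ it is the larger of the last two expressions.

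**Theorem 3.2. (Exact dimension of the exceptional set)** Let $0<\beta<\alpha$.

(i) If $\beta\le\alpha/(1+\alpha)$, then for every $\mu$ there are $f_1,f_2,\dots\in C^\beta$ such that at every $x\in R_\alpha$ one of them represents $\mu$.

(ii) If $\beta>\alpha/(1+\alpha)$, the same holds at every $x\in R_\alpha\setminus Z$, where $\dim_HZ\le D(\alpha,\beta)$.

(iii) If $\beta>\alpha/(1+\alpha)$, there is a measure $\mu$ with a continuous density such that, for every sequence $(f_i)$ in $C^\beta$,
$$\dim_H\{x\in R_\alpha:\ \ell(x)\ne f_i(x)\text{ for all }i\}\ge D(\alpha,\beta).$$

For instance, on the set where $\varphi_\delta-\ell=O(\delta^2)$, the density agrees everywhere with countably many $C^{2/3}$ functions. It agrees with countably many $C^1$ functions outside a set of dimension $d-1/2$. Neither number can be improved.

We now turn from the coefficients to the exponents. For $p>0$, let $A_p$ be the set of points $x$ for which there are an integer $m\ge1$, a real number $a>2m-2$ with $a\ne2m$, and coefficients $c_j$ and $C_x\ne0$, all depending on $x$, such that
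$$\varphi_\delta(x)=\sum_{j<m}c_j\delta^{2j}+C_x\delta^a+O\big(\delta^a|\ln\delta|^{-p}\big). \tag{4}$$
The case $m=1$ is (1) with $\alpha_x\neq2$ and a logarithmic remainder.

**Theorem 3.3. (Rigidity of the exponents)** For every $\mu$ and every $p>0$,
$$\dim_PA_p\le d-1+\frac2{p+2}.$$
Hence $\dim_P\bigcap_pA_p\le d-1$, and this last bound is attained.

The proof needs the logarithmic remainder. We do not claim the bound $d-1$ under (1) alone, nor optimality for a fixed $p$.

**Corollary 3.4.** Suppose that at each point of a set $S$ there is a complete asymptotic expansion $\varphi_\delta(x)\sim\ell(x)+\sum_{i\ge1}C_i(x)\delta^{a_i(x)}$, with non-zero coefficients and increasing positive exponents, finite in number or tending to infinity. Outside a subset of $S$ of Hausdorff dimension at most $d-1$, one has $a_i(x)=2i$ for all $i$, and for each integer $k\ge1$ countably many $C^k$ functions suffice to represent $\mu$.

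For the last statement, fix a real radial Schwartz function $\chi$ whose Fourier transform equals 1 near the origin and is supported in $B_{1/2}(0)$. For any function $\psi$, write $\psi_r=r^{-d}\psi(\cdot/r)$. Let $\mu_n$ be the empirical measure of $n$ independent observations from $\mu$.

**Corollary 3.5. (Estimation of derivatives)** Let $x$ be a non-exceptional point in Theorem 3.2, or in Theorem 3.1 with $\beta=\alpha$. Let $r_n$ be a power of 2 within a factor 2 of $n^{-1/(2\beta+d)}$. The representing function $f_i$ can be chosen so that, for every multi-index $\kappa$ with $|\kappa|<\beta$,
$$\mathbb E\Big[\big(\partial^\kappa(\mu_n*\chi_{r_n})(x)-\partial^\kappa f_i(x)\big)^2\Big]=O\big(n^{-2(\beta-|\kappa|)/(2\beta+d)}\big).$$

## 4. PROOFS

Let $\psi$ be a radial Schwartz function, and let $\psi'$ denote its radial derivative. Writing $\psi(y)=-\int_0^\infty 1_{\{|y|<u\}}\psi'(u)\,du$ gives
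$$\mu*\psi_r(x)=-V_d\int_0^\infty\varphi_{ru}(x)\,u^d\,\psi'(u)\,du. \tag{5}$$
A term $\delta^a$ in $\varphi_\delta(x)$ contributes $r^aL_a(\psi)$ to (5), where
$$L_a(\psi)=\frac{d+a}d\int|y|^a\psi(y)\,dy .$$

The set $R_\alpha$ is a countable union of bounded sets $E$ on each of which the $c_j$ are bounded and the remainder in (2) is at most a fixed multiple of $\delta^\alpha$ for all $\delta>0$. For Theorems 3.1 and 3.2 it suffices to treat one such $E$. Constants $C$ may depend on $E$ and on the fixed exponents, but not on $x$ or $r$. Put
$$g_r=\mu*\chi_r-\mu*\chi_{2r}.$$

**Lemma 4.1.** Let $0<r\le1$.

(a) We have $|\Delta^jg_r|\le Cr^{\alpha-2j}$ on the closure $\overline E$ and $|\Delta^jg_r|\le Cr^{-d-2j}$ on $\mathbb R^d$, with $C$ independent of $j\ge0$.

(b) Uniformly for $x\in E$, $\Delta^j(\mu*\chi_r)(x)$ equals $c_j(x)/\gamma_j+O(r^{\alpha-2j})$ if $2j<\alpha$, and is $O(1)$ if $2j=\alpha$.

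(c) For every Schwartz function $\psi$, $|\mu*\psi_r(y)|\le C_\psi$ whenever $\operatorname{dist}(y,E)\le r$.

*Proof of Lemma 4.1.* The functions $\Delta^j(\chi-\chi_2)$ have all their moments equal to zero. They form a bounded family in Schwartz space because of the support of $\widehat\chi$. This gives the global bound in (a), and (5) gives the bound on $E$, hence on $\overline E$.

The integral of $\chi$ is 1 and its other moments vanish. So $L_{2l}(\Delta^j\chi)$ equals $1/\gamma_j$ for $l=j$ and $0$ otherwise, and (b) follows from (5).

Finally, $\mu(B_\delta(x))\le C\delta^d$ for all $x\in E$ and $\delta>0$. Summing over dyadic annuli gives (c). □

In both converse theorems we shall modify $g_r$ away from a set $X\subset E$, in the manner of Whitney's extension method [13]. Suppose that, for each dyadic $r\le r_0$, a smooth function $\tilde g_r$ equals $g_r$ in a neighbourhood of $X$. Set
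$$f=\mu*\chi_{2r_0}+\sum_{r\le r_0,\ r\text{ dyadic}}\tilde g_r. \tag{6}$$
The series telescopes near each point of $X$. If it converges in $C^k$, then
$$\partial^\kappa f(x)=\lim_{r\to0,\ r\text{ dyadic}}\partial^\kappa(\mu*\chi_r)(x),\qquad x\in X,\ |\kappa|\le k. \tag{7}$$
By Lemma 4.1(b), (3) then holds on $X$ for $2j\le k$, $2j<\alpha$. The difficulty is that $g_r$ is known to be small only on $E$, whereas a smooth cut-off requires smallness near $E$.

**Lemma 4.2.** There are $\varepsilon_0>0$ and $C$, depending only on $d$, with the following property. Let $U$ be harmonic in $\mathbb R^{d+1}$, let $Q$ be a cube, and suppose that $|U|\le1$ on a fraction at least $1-\varepsilon_0$ of $2Q$. Then
$$\ln^+\sup_Q|U|\le\tfrac14\ln^+\sup_{2Q}|U|+C.$$

*Proof of Lemma 4.2.* We may assume that $Q$ has side 1. Choose $N$ with $(1-\nu)^N\le1/4$ and put $t=1/(4N)$. If $\varepsilon_0$ is small, then $|U|\le1$ on half of every cube of side $t$ contained in $2Q$. Let $m_i=\ln^+\sup_{(1+3it)Q}|U|$. Theorem 2.1 gives $m_i\le(1-\nu)m_{i+1}+C$ for $0\le i<N$, and we iterate. □

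*Proof of Theorem 3.1.* For $\delta_0>0$, let $X$ be the set of $x\in E$ such that $\overline E$ fills a fraction at least $1-\varepsilon_0$ of every cube centered at $x$ with side at most $\delta_0$. By Lebesgue's density theorem, countably many such sets cover almost all of $E$. Fix one of them.

The function
$$U(y,z)=r^{-\alpha}\sum_{j\ge0}\frac{(-1)^jz^{2j}}{(2j)!}\,\Delta^jg_r(y)$$
is harmonic in $\mathbb R^d\times\mathbb R$. By Lemma 4.1(a),
$$|U|\le Ce^{|z|/r}\ \text{ on }\overline E\times\mathbb R,\qquad |U|\le Cr^{-\alpha-d}e^{|z|/r}\ \text{ everywhere}.$$
For $x\in X$, let $m(R)$ be $\ln^+$ of the supremum of $|U|$ on the cube with center $(x,0)$ and side $Rr$. Lemma 4.2, applied to $U/(Ce^R)$, gives
$$m(R)\le\tfrac14m(2R)+CR\qquad\text{for }1\le R\le\delta_0/(2r).$$
The global bound gives $m(R)\le CR$ as soon as $R\ge\ln(1/r)$. For small $r$ we can therefore iterate downwards from the first power of 2 exceeding $\ln(1/r)$, and we obtain $m(4)\le C$. Interior estimates for harmonic functions now yield an $r_0$ such that
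$$|\partial^\kappa g_r(y)|\le C_\kappa r^{\alpha-|\kappa|}\qquad\text{if }r\le r_0,\ \operatorname{dist}(y,X)\le r. \tag{8}$$

Let $\zeta_r$ equal 1 on the $r/4$-neighbourhood of $X$, vanish outside its $r/2$-neighbourhood, and satisfy $|\partial^\kappa\zeta_r|\le C_\kappa r^{-|\kappa|}$. Take $\tilde g_r=\zeta_rg_r$ in (6). This function satisfies the bounds (8) on the whole space, so the series converges in $C^k$ for $k<\alpha$.

If $\alpha=k+\theta$ with $0<\theta<1$, the increment of a derivative of order $k$ of the series over a distance $t$ is at most $C\sum_r\min(r^\theta,tr^{\theta-1})\le Ct^\theta$. Thus $f\in C^\alpha$, and $f$ represents $\mu$ on $X$.

Now let $\alpha=2k$. We claim that $\Delta^k$ of the partial sums of (6) is uniformly bounded. Let $t=\operatorname{dist}(y,X)$. If $t=0$, the claim follows from Lemma 4.1(b) by continuity. Otherwise the terms with $r<t$ vanish near $y$, and there are at most three terms with $t\le r\le4t$, each of them bounded. For $r>4t$ we have $\tilde g_r=g_r$ near $y$. Choosing $x\in X$ with $|x-y|\le2t$, we get from (8)
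$$|\Delta^kg_r(y)-\Delta^kg_r(x)|\le Ct/r.$$
These errors have a bounded sum. The sum of the $\Delta^kg_r(x)$ telescopes and is bounded by Lemma 4.1(b). This proves the claim.

Hence $\Delta^kf\in L^\infty$, and $f\in W^{2k,2}_{\rm loc}$ by elliptic regularity. The Lusin property provides countably many $C^{2k}$ functions which represent $\mu$ almost everywhere on $X$.

For $k=1$, the Laplacians of the partial sums are bounded and converge weakly to $\Delta f$. Their pointwise limit therefore equals $\Delta f$ almost everywhere on the set where it exists. If $x\in X$ and $\alpha_x=2$, this limit is $C_x/\gamma_1$, by (5) and dominated convergence. □

On a null set the bound (8) may fail, and the radius of the cut-off has to depend on the point. We now prepare its choice.

Fix $\eta>0$ and an integer $K\ge\max(\alpha,\alpha/\eta)$. Let $r$ be small, put $h=r^{1+\eta}$, and divide $\mathbb R^d$ into cubes of side $h$. Let $Q$ be one of the $O(h^{-d})$ cubes meeting $E$, and let $P$ be the Taylor polynomial of degree $K$ of $g_r$ at its center. Lemma 4.1(c) gives $|\partial^\kappa g_r|\le C_\kappa r^{-|\kappa|}$ on $3Q$, so
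$$|\partial^\kappa(g_r-P)|\le Cr^\alpha h^{-|\kappa|}\quad\text{on }3Q,\qquad|\kappa|\le K+1. \tag{9}$$
For $x\in E\cap Q$ and $0<t\le h$, define
$$P_j=h^{2j}\Delta^jP,\qquad a_k(x)=\max_{j\ge0,\ |\kappa|=k}|\partial^\kappa P_j(x)|,\qquad M(x,t)=\max_{0\le k\le K}a_k(x)t^k .$$
By (9) and Lemma 4.1(a), there is a constant $C_0\ge1$ such that
$$a_0(x)\le\varepsilon,\qquad\text{where }\varepsilon=C_0r^\alpha.$$
We also have $M(x,t)\le C$. Expanding $P$ at $x$ and using (9),
$$|\partial^\kappa g_r|\le C\max(M(x,t),\varepsilon)\,t^{-|\kappa|}\quad\text{on }B_t(x),\qquad|\kappa|\le K+1. \tag{10}$$

For $c\in\{1,2\}$, let $S_c(t)$ be the set of $x\in E\cap Q$ such that $M(x,t)\ge\varepsilon$ and the maximum defining $M(x,t)$ is attained at some $k\ge c$. These sets increase with $t$. The next lemma says that $S_c(t)$ has codimension $c$ at resolution $t$. It combines the polynomial method of Yomdin and Comte [16] with the familiar fact that a non-zero trace-free Hessian has rank at least two. Estimates of codimension two for singular and critical sets of solutions of elliptic equations are proved in [9, 12].

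**Lemma 4.3.** Let $t\le R\le h$. The part of $S_c(t)$ lying in a ball of radius $R$ can be covered by $C\ln(1/r)\,(R/t)^{d-c}$ balls of radius $t$. If $d=1$ and $t\le h/2$, then $S_2(t)$ is empty.

*Proof of Lemma 4.3.* We may assume that $t\le h/2$. Since $\varepsilon\le M\le C$, we can split $S_c(t)$ into $O(\ln(1/r))$ classes on each of which $w\le M(x,t)<2w$ for a fixed $w$, and the maximum is attained by a fixed derivative, of order $k\ge c$, of a fixed $P_j$. For $x$ in such a class, every derivative of order $l$ of $P_j$ is at most $Cwt^{-l}$ in absolute value on $B_t(x)$.

Remove $c$ of the differentiations from the maximizing derivative, leaving $\partial^\kappa$ with $|\kappa|=k-c$. Put $q=t^{k-1}\partial^\kappa P_j/w$.

Let $c=1$. Then $|\partial_iq(x)|\ge1/t$ for a fixed $i$, while $|q|\le C$ and $|D^2q|\le Ct^{-2}$ on $B_t(x)$. So $B_{t/C}(x)$ is contained in
$$W=\{|q|\le C,\ |\partial_iq|\ge1/(2t)\}.$$
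A non-constant polynomial of degree at most $K$ takes each value at most $K$ times. Thus $W$ meets each line in direction $i$ in a set of length at most $Ct$.

Let $c=2$. The Hessian $D^2q(x)$ has an entry, hence an eigenvalue, of modulus at least $1/t$. Since $\Delta P_j=h^{-2}P_{j+1}$, its trace satisfies
$$|\Delta q(x)|\le t^{k-1}h^{-2}a_{k-2}(x)/w\le2t/h^2\le1/(2t).$$
This is impossible if $d=1$. If $d\ge2$, a second eigenvalue has modulus at least $1/(2dt)$. Some $2\times2$ minor $J$ of $D^2q$ therefore satisfies $|J(x)|\ge t^{-2}/C$, and we split the class according to this minor. On $B_t(x)$ we have $|D^lq|\le Ct^{1-l}$ for $l=1,2,3$. So, after enlarging the constants, $B_{t/C}(x)$ is contained in
$$W=\{|\nabla q|\le C,\ |J|\ge t^{-2}/C\}.$$
Now $J$ is the Jacobian of two components of $\nabla q$ with respect to two coordinates. On each plane parallel to these coordinates, a value of this map has at most $K^2$ non-degenerate preimages, by Bézout's theorem. The area formula shows that $W$ meets the plane in a set of area at most $Ct^2$.

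In both cases the part of $W$ in a ball of radius $2R$ has volume at most $CR^{d-c}t^c$. A $t$-separated subset of the class in a ball of radius $R$ therefore has at most $C(R/t)^{d-c}$ points. □

*Proof of Theorem 3.2 (i) and (ii).* For (i), let $x,y\in E$ with $0<|x-y|\le1$, and take $r=|x-y|^{1/(1+\alpha)}$. Lemma 4.1(b) and (c) give
$$|\ell(x)-\ell(y)|\le Cr^\alpha+C|x-y|/r\le C|x-y|^{\alpha/(1+\alpha)}.$$
A Hölder function on $E$ extends to $\mathbb R^d$ with the same exponent, which proves (i).

For (ii), it suffices to find, for each $s>D(\alpha,\beta)$, a countable family of functions whose exceptional set has $s$-dimensional Hausdorff measure zero. One then takes the union of these families along a sequence $s\downarrow D(\alpha,\beta)$.

Choose $b\in(\beta,\alpha)$ with $D(\alpha,b)<s$. Take $\eta$ small, and in particular $(1+\eta)b<\alpha$. Call $x\in E$ *good at $r$* if
$$\max(M(x,t),\varepsilon)\le t^b\quad\text{for some }t\le h,$$
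and *bad at $r$* otherwise. Put $t_*=\varepsilon^{1/b}$, so that $t_*/h\to0$ as $r\to0$.

*Step 1: good points can be represented.* Let $X$ be the set of points which are good at all dyadic $r\le r_0$. Fix such an $r$. A radius witnessing goodness is at least $t_*$. Rounding it down to a power of 2 and using (10), we write $X$ as a union of $O(\ln(1/r))$ sets $X_t$, indexed by dyadic $t\le h$, such that
$$|\partial^\kappa g_r|\le Ct^{b-|\kappa|}\quad\text{on the $t$-neighbourhood of }X_t,\qquad|\kappa|\le K+1. \tag{11}$$
Let $\zeta_t$ take values in $[0,1]$, equal 1 near $X_t$, be supported in this neighbourhood, and satisfy $|\partial^\kappa\zeta_t|\le C_\kappa t^{-|\kappa|}$. Set
$$\tilde g_r=g_r\Big(1-\prod_t(1-\zeta_t)\Big)=\sum_tg_r\,\zeta_t\prod_{t'>t}(1-\zeta_{t'}).$$
Since $\sum_{t'>t}1/t'\le1/t$, the term of index $t$ satisfies the bounds (11) on the whole space. Its $C^\beta$ norm is thus at most $Ct^{b-\beta}$, and that of $\tilde g_r$ is at most $Cr^{b-\beta}\ln(1/r)$. The series (6) converges in $C^\beta$ and represents $\mu$ on $X$.

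It remains to show that the points which are bad at infinitely many dyadic $r$ form a set of $s$-dimensional measure zero. Call the sum of the $s$-th powers of the radii of a cover its *cost*. By the Borel–Cantelli argument, it is enough to cover the points which are bad at $r$ at a cost $O(r^{\xi})$ for some $\xi>0$. We omit constants and powers of $\ln(1/r)$.

*Step 2: the case $b\le1$.* If $x$ is bad, then $M(x,t_*)>\varepsilon\ge a_0(x)$, so $x\in S_1(t_*)$. Applying Lemma 4.3 in each cube $Q$ gives the cost
$$h^{-d}(h/t_*)^{d-1}t_*^s=h^{-1}t_*^{\,s-d+1}.$$
The exponent of $r$ is $\alpha(s-d+1)/b-1-\eta$. It is positive for small $\eta$ because $s>d-1+b/\alpha$.

*Step 3: the case $b>1$.* For a bad point $x$, let $u$ be the largest of the numbers $h,h/2,h/4,\dots$ such that $x\notin S_2(u)$. Either $u=h$ or $x\in S_2(2u)$.

If $u\le t_*$, then $x\in S_2(2t_*)$. These points are covered at the cost
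$$h^{-2}t_*^{\,s-d+2}. \tag{12}$$

Suppose that $u>t_*$. There are $O(\ln(1/r))$ such values of $u$, and we fix one. Badness gives $M(x,u)>u^b>\varepsilon$. Since $x\notin S_2(u)$ and $a_0(x)\le\varepsilon$, we must have $a_1(x)u>u^b$. Put $v=\varepsilon u^{1-b}<u$. Then $a_1(x)v>\varepsilon$, so $x\in S_1(v)$.

Apply Lemma 4.3 with $c=2$ from radius $h$ down to radius $2u$ (this is unnecessary if $u=h$), and then with $c=1$ down to radius $v$. The cost is
$$h^{-d}(h/u)^{d-2}(u/v)^{d-1}v^s=h^{-2}\,u\,(\varepsilon u^{1-b})^{s-d+1}.$$
This is a power function of $u$, so its maximum on $[t_*,h]$ is attained at an endpoint. At $u=t_*$ it equals (12), and at $u=h$ it equals
$$h^{-1}(\varepsilon h^{1-b})^{s-d+1}. \tag{13}$$
As $\eta\to0$, the exponents of $r$ in (12) and (13) tend respectively to
$$\frac\alpha b(s-d+2)-2\qquad\text{and}\qquad(1+\alpha-b)(s-d+1)-1.$$
For $d\ge2$ both are positive, because $s>D(\alpha,b)$. For $d=1$, Lemma 4.3 forces $u\ge h/2$, so only (13) occurs, and its exponent is again positive. This proves (ii). Part (iii) is proved in Section 5. □

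*Proof of Theorem 3.3.* Fix $m$ and an exponent $a_0>2m-2$ with $a_0\ne2m$. Let $\mathcal S_0$ be the space of real radial Schwartz functions with spectrum in the unit ball. For $a=a_0$, the radial distributions
$$1,\ |y|^2,\ \dots,\ |y|^{2m-2},\ |y|^a,\ \Delta|y|^a$$
are non-zero and homogeneous of distinct degrees. None of them vanishes on $\mathcal S_0$: by homogeneity and rotation invariance it would then vanish on all Schwartz functions with compact spectrum, and these are dense. Their restrictions to $\mathcal S_0$ are eigenvectors, with distinct eigenvalues, of the adjoint of the dilation $\psi\mapsto\psi_2$. So they are linearly independent.

By continuity, there are a compact interval $I$ around $a_0$ and functions $\psi^a$, $a\in I$, bounded in a finite-dimensional subspace of $\mathcal S_0$, such that
$$L_{2j}(\psi^a)=0\ \ (j<m),\qquad L_a(\psi^a)=0,\qquad L_a(\Delta\psi^a)=1.$$
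Integration by parts also gives $L_{2j}(\Delta\psi^a)=0$ for $j<m$.

The set $A_p$ is a countable union of bounded sets $E$ of the following kind. The integer $m$ is fixed, the exponent $a_x$ lies in such an interval $I$, and $|C_x|$ is bounded above and away from zero. The remainder in (4) is at most $C\delta^{a_x}\ln^{-p}(2+1/\delta)$ for all $\delta>0$. It suffices to bound the upper box dimension of $E$.

Fix $\eta\in(0,1)$ and let $N$ be large. Split $E$ into $O(N^p)$ sets $E_a$ on which $|a_x-a|\le N^{-p}$. For $2^{-2N}\le r\le2^{-\eta N}$, put $G=\mu*\psi^a_r$. By (5),
$$|G(x)|\le CN^{-p}r^{a_x},\qquad r^2|\Delta G(x)|\ge r^{a_x}/C,\qquad x\in E_a. \tag{14}$$

We have $|\partial^\kappa G|\le Cr^{-d-|\kappa|}$ with $C$ independent of $\kappa$. On a ball $B$ of radius $R=Nr$, the Taylor polynomial $P$ of degree $n$ of $G$ therefore satisfies
$$|G-P|+r^2|\Delta(G-P)|\le Cr^{-d}(dN)^{n+1}/(n-1)!\,.$$
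If $n$ is a large fixed multiple of $N$, the inequalities (14) hold for $P$ on $E_a\cap B$. At each point of this set, $|P|<t^2|\partial_i^2P|$ for some $i$, where $t=CrN^{-p/2}$. Hence $E_a\cap B$ is covered by the $2d$ sets
$$W=\{|q|<t|\partial_iq|\},\qquad q\in\{P,\partial_iP\},\quad 1\le i\le d.$$

Consider a chord of $2B$ in direction $i$ on which $q$ is not constant. On it, $|\partial_iq/q|$ is at most the sum of the inverse distances to the real parts of at most $n$ complex zeros. Outside the $t$-neighbourhoods of these real parts, this sum has integral at most $Cn\ln N$. By Markov's inequality, $W$ meets the chord in length at most $Cnt\ln N$. Thus $\lambda(W\cap2B)\le CntR^{d-1}\ln N$.

A grid cube of side $t$ meeting $W\cap B$ either lies in $W$ or meets the zeros of the non-zero polynomial $q^2-t^2(\partial_iq)^2$. Since $nt\le R$ for large $N$, the volume bound and Theorem 2.2 show that the number of these cubes is at most
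$$CN\ln N\,(R/t)^{d-1}=(R/t)^{d-1+2/(p+2)+o(1)}.$$
Here we used that $R/t$ is a constant multiple of $N^{1+p/2}$.

Apply this covering repeatedly, from radius $2^{-\eta N}$ down to radius $2^{-N}$, and sum over the sets $E_a$. The upper box dimension of $E$ is at most $d\eta+d-1+2/(p+2)$. Let $\eta\to0$. Sharpness of the bound $d-1$ is shown in Section 5.3. □

*Proof of Corollary 3.4.* If $m$ is the first index with $a_m(x)\ne2m$, then $x\in A_p$ for all $p$. By Theorem 3.3 such points form a set of dimension at most $d-1$. The other points of $S$ belong to every $R_\alpha$. For each $k$, apply Theorem 3.2 with $\beta=k$ along a sequence $\alpha\to\infty$, and take the union of the families obtained. Since $D(\alpha,k)\to d-1$, the remaining exceptional set has dimension at most $d-1$. So does the union of these sets over $k$. □

*Proof of Corollary 3.5.* By (7), together with (8) or (11), the bias is $O(r_n^{\beta-|\kappa|})$. In case (i) of Theorem 3.2 this follows directly from Lemma 4.1(b). By Lemma 4.1(c), applied to $(\partial^\kappa\chi)^2$, the variance is $O(n^{-1}r_n^{-d-2|\kappa|})$. □

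## 5. EXAMPLES

### 5.1. Three lacunary series

Let $\alpha/(1+\alpha)<b<\beta<\alpha$, with $b$ not an integer. According to the three lines in the definition of $D(\alpha,b)$, choose a codimension $c$, an order $k$ and an exponent $\theta$ as follows.

| Case | $D(\alpha,b)$ | $c$ | $k$ | $\theta$ |
|---|---|---|---|---|
| I | $d-1+b/\alpha$ | 1 | 1 | $\alpha/b-1$ |
| II | $d-1+1/(1+\alpha-b)$ | 1 | 1 | $\alpha-b$ |
| III | $d-2+2b/\alpha$ | 2 | $\lfloor b\rfloor+1$ | $\alpha/b-1$ |

In each case
$$D(\alpha,b)=d-c+\frac c{1+\theta},\qquad k\theta<\alpha,\qquad(1+\theta)b\ge\alpha. \tag{15}$$
The middle inequality follows from $b>\alpha/(1+\alpha)$ in Case I, and from $k<2b$ and $\alpha<2b$ in Case III. The last one reads $(b-1)(\alpha-b)\ge0$ in Case II.

Let $T$ be a real $\mathbb Z^c$-periodic eigenfunction of the Laplacian in the variables $x_1,\dots,x_c$ which vanishes to order exactly $k$ at the origin. Denote by $T_k$ its leading homogeneous part. For $c=1$, take $T=\sin2\pi x_1$. For $c=2$, the eigenspaces have unbounded dimension, since $5^j$ has $4(j+1)$ representations as a sum of two squares. So some non-zero eigenfunction vanishes to order at least $k$, and a suitable derivative of it has order exactly $k$.

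Let $r_n$ decrease to zero, and put
$$t_n=r_n^{1+\theta},\qquad w_n=2^{-n}r_n^\alpha,\qquad F_n(x)=2^{-n}r_n^{\alpha-k\theta}\,T(x/r_n),\qquad F=\sum_{n\ge1}F_n.$$
By (15), $F$ is continuous and bounded. With $t_0=1$, we choose the $r_n$ successively so small that
$$2^n+\prod_{i<n}t_i^{-1}+\Big\|\sum_{i<n}F_i\Big\|_{C^{\lfloor b\rfloor+1}}\le\ln(1/r_n),\qquad\sum_{i>n}\|F_i\|_\infty=o(w_n). \tag{16}$$

Start from $[0,1]$. The intervals of generation $n$ are the intervals $[ir_n,ir_n+t_n]$, $i\in\mathbb Z$, contained in an interval of generation $n-1$. Let $K_1$ be the limit set, and let $\sigma_1$ be the probability measure which divides the mass of each interval equally among its children.

By (16), an interval of generation $n$ has mass at most $r_n^{1-o(1)}$. An interval of length $t\in[t_n,t_{n-1}]$ therefore has mass at most
$$C\,(t/t_{n-1})\,r_{n-1}^{1-o(1)}+r_n^{1-o(1)}\le t^{1/(1+\theta)-o(1)},$$
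as in the classical construction of [8, Chapter 4]. Consequently the measure $\sigma=\sigma_1^{\otimes c}\otimes\lambda$ on $K=K_1^c\times[0,1]^{d-c}$ vanishes on all sets of Hausdorff dimension less than $D(\alpha,b)$.

On $K$ we have $|F_n|\le Cw_n$. The frequencies of $T$ all have the same length, so the average of $F_n$ over $B_\delta(x)$ is $H(\delta/r_n)F_n(x)$, where $H$ is a fixed smooth, even, bounded function with $H(0)=1$. The difference between $H(u)$ and the part of its Taylor series of degree less than $\alpha$ is at most $Cu^\alpha$ for all $u>0$. Summing over $n$, we see that the ball averages of $F$ have an expansion of the form (2) at every point of $K$.

Hence, if $\mu$ has a density proportional to $1+\|F\|_\infty+F$ near $K$, then $K\subset R_\alpha$.

### 5.2. Proof of Theorem 3.2 (iii)

We claim that $\sigma\{F=f\}=0$ for every $f\in C^\beta$. In proving this we may lower $\beta$, so that $b<\beta<\lfloor b\rfloor+1$. By Fubini's theorem we may assume that $d=c$. Put $l=\lfloor b\rfloor$, and suppose that $X=K\cap\{F=f\}$ has positive measure.

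Call a product of $c$ intervals of generation $n$ a cell. By martingale convergence, there are cells of generation $n$ in which the relative measure of $X$ tends to 1. Consider any sequence of such cells $z_n+t_n[0,1]^c$. The normalized restriction of $\sigma$, rescaled to $[0,1]^c$, converges weakly to Lebesgue measure. So the rescaled sets $X_n=[0,1]^c\cap(X-z_n)/t_n$ become dense in $[0,1]^c$.

Put $u_n=f-\sum_{i<n}F_i$, and let $p_n$ be the Taylor polynomial of degree $l$ at 0 of
$$y\mapsto u_n(z_n+t_ny)/w_n.$$
By (15) and (16), the Taylor remainder on $[0,1]^c$ is $O(t_n^\beta\ln(1/r_n)/w_n)=o(1)$. On $X$ we have $u_n=F_n+o(w_n)$. Since $z_n\in r_n\mathbb Z^c$, we also have $F_n(z_n+t_ny)/w_n\to T_k(y)$ uniformly. Thus $p_n-T_k\to0$ uniformly on $X_n$. These polynomials have bounded degree and the $X_n$ become dense, so
$$p_n\longrightarrow T_k\quad\text{coefficientwise}. \tag{17}$$
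In Cases I and III this is impossible, because $k>l$.

In Case II, (17) says in particular that
$$u_n(z_n)=o(w_n),\qquad r_nu_n'(z_n)\sim2\pi w_nr_n/t_n=2\pi\,2^{-n}r_n^b. \tag{18}$$
Take intervals of generation $n-1$ in which the relative measure of $X$ tends to 1. Group their children into runs of $l+1$ consecutive intervals, discarding a vanishing proportion. In some run the relative measure of $X$ tends to 1, so (18) holds at each of its left endpoints $z_n,z_n+r_n,\dots,z_n+lr_n$.

The Taylor polynomial of degree $l$ at 0 of $y\mapsto u_n(z_n+r_ny)$ is therefore $O(w_n+r_n^\beta\ln(1/r_n))$ at $y=0,1,\dots,l$. By interpolation, so is its derivative at 0, which is $r_nu_n'(z_n)$. Since $b<\beta<\alpha$ and $2^n\le\ln(1/r_n)$, this contradicts (18). The claim is proved.

Finally, take a sequence of non-integers $b\uparrow\beta$ and place the corresponding examples in disjoint cubes going to infinity. With smooth cut-offs and suitable weights, they combine into one continuous probability density. On each copy of $K$, the function $\ell$ is a non-constant affine function of the corresponding translate of $F$. For any sequence $(f_i)$ in $C^\beta$, the claim shows that $\ell$ differs from all the $f_i$ on a subset of full $\sigma$-measure of each copy. This subset lies in $R_\alpha$ and has dimension at least $D(\alpha,b)$. Letting $b\uparrow\beta$ completes the proof. □

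### 5.3. An index different from two along a hyperplane

Let $a>0$, $a\ne2$, and let $\mu$ have a density proportional to $1+|x_1|^a$ on $(-1,1)^d$. At every point of this cube with $x_1=0$, scaling gives $\varphi_\delta(x)=\ell(x)+C\delta^a$ for small $\delta$, with $C>0$. This piece of hyperplane lies in every $A_p$. The bound $d-1$ in Theorem 3.3 and Corollary 3.4 is therefore attained.
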